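\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\DeclareMathOperator{\Ima}{Im}

\title[How many cuts for an exact or hyper envy-free division?]{How many cuts does an exact or a hyper envy-free division need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By Alon's necklace theorem, an interval carrying $r$ non-atomic probability measures can be divided with $r(k-1)$ cuts into $k$ pieces that are equal for all the measures. For prescribed unequal ratios, iterating a theorem of Stromquist and Woodall gives $(2r-2)(k-1)$ cuts. We prove that this doubling is essentially unavoidable: for all $r,k\geq 2$, some measures and some ratios require $(2r-3)(k-1)+1$ cuts.

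We also determine asymptotically the number of cuts in Barbanel's theorem. For $n$ players with positive entitlements and a Gram matrix of rank $r$, every feasible hyper envy-free division with a sufficiently small margin can be made with $2r(n-1)+O(r\log n)$ cuts. In the worst case over linearly independent measures and positive entitlements, a super envy-free division needs $(2+o(1))n^2$ cuts. These lower bounds use very unequal shares.
\end{abstract}

\maketitle

\section*{Introduction}
The cake is the interval $X=[0,1]$, and it has to be shared between $n$ players. The preferences of the $i$-th player are described by a non-atomic Borel probability measure $\mu_i$, and this player is entitled to a fraction $p_i>0$ of the cake, with $p_1+\cdots+p_n=1$. A division is a measurable partition $X=\sqcup_{j=1}^nX_j$, and its \emph{sharing matrix} is $\big(\mu_i(X_j)\big)$. We are interested in the notions of fairness that constrain every entry of this matrix:
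\begin{itemize}
\item Exact division: $\mu_i(X_j)=p_j$ for all $i,j$.
\item Super envy-free division: $\mu_i(X_i)>p_i$ and $\mu_i(X_j)<p_j$ for all $i\neq j$.
\end{itemize}
An exact division always exists \cite{DS}. A super envy-free division exists if and only if the measures are linearly independent \cite{Bar1,Bar2}. Both statements are cases of a theorem of Barbanel \cite{Bar2} about the following notion, whose name is due to Ch\`eze and Amodei \cite{CA}.

\begin{Def}
Let $P$ be the $n\times n$ matrix whose rows are all equal to $(p_1,\ldots,p_n)$, and let $K$ be an $n\times n$ matrix whose rows have sum zero. A division is \emph{hyper envy-free} for $K$ and $p$ if its sharing matrix is $P+\delta K$ for some $\delta>0$, called the \emph{margin}. The matrix $K$ is \emph{proper} if $a^TK=0$ for every $a\in\RR^n$ such that $\sum_ia_i\mu_i=0$.
\end{Def}

Barbanel's theorem says that a hyper envy-free division exists exactly when $K$ is proper. Ch\`eze and Amodei obtained an explicit admissible margin from the Gram matrix
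$$G=\Big(\int_Xf_if_j\,d\mu\Big),\qquad \mu=\mu_1+\cdots+\mu_n,\qquad f_i=d\mu_i/d\mu .$$
Their pieces come from the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}, so they are only known to be measurable. For piecewise constant densities they also give a construction with intervals, but it divides every interval on which the densities are constant. Its number of cuts thus depends on the measures. This suggests a question:
\begin{center}
\emph{How many cuts do these divisions really need?}
\end{center}

The question already arises for exact division, where the number $r$ of measures and the number $k$ of pieces can be chosen independently. Two cases are classical. When the ratios are equal, the optimal number of cuts is $r(k-1)$ by Alon's necklace theorem \cite{Alon}. When $k=2$ and the ratio is arbitrary, it is $2r-2$ for $r\geq2$, by a theorem of Stromquist and Woodall \cite{SW}; see \cite{GL} for the dependence on the ratio. For more pieces and arbitrary ratios, one can remove the pieces one at a time with $(2r-2)(k-1)$ cuts. This looks wasteful. There are only $r(k-1)$ equations, and in Alon's theorem a cut serves the two pieces that it separates. Moreover, $r(k-1)$ cuts suffice for all ratios when the good is an unordered collection of homogeneous items \cite{GHIMS}. To our knowledge, the factor two between these bounds had not been settled for any $k\geq3$.

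Our first result is that there is almost no waste. Let $E(r,k)$ be the least number of cuts that suffices for an exact division, for all choices of $r$ non-atomic probability measures and $k$ positive ratios. For all $r,k\geq2$ we have
$$(2r-3)(k-1)+1\ \leq\ E(r,k)\ \leq\ (2r-2)(k-1).$$
The new part is the lower bound, Theorem~\ref{thm:exact}. The two bounds differ by $k-2$, whatever the number of measures. For instance, three pieces need $4r-5$ or $4r-4$ cuts in the worst case, whereas three equal pieces need $2r$.

Our second result is a form of Barbanel's theorem with few cuts, Theorem~\ref{thm:upper}. If $G$ has rank $r$ and $K$ is proper, then for all sufficiently small $\delta$ the matrix $P+\delta K$ is obtained with
$$2r(n-1)+O(r\log n)$$
cuts. Only the threshold on $\delta$ depends on the measures. We deduce from the first result that the main term is optimal as $r$ grows. In particular, the worst-case number of cuts for a super envy-free division, over all linearly independent measures and all positive entitlements, is $(2+o(1))n^2$. These lower bounds use entitlements of very different sizes. For equal entitlements we only locate the answer between $(1-o(1))n^2$ and $(2+o(1))n^2$.

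Weaker notions are much cheaper. An envy-free division with equal entitlements exists with $n-1$ cuts \cite{Str}, and a proportional division with arbitrary entitlements exists with $O(n)$ cuts \cite{CNS}; see also \cite{SH}. All these statements, like ours, count the cuts of the final partition. The number of queries needed to find a super envy-free division is a different question, studied in \cite{Webb,Che,MP}.

Section~\ref{sec:toolbox} collects the tools that we borrow. Section~\ref{sec:upper} gives the upper bound for hyper envy-free division. In Section~\ref{sec:exact} we build measures for which exact division is expensive. In Section~\ref{sec:lower} we transfer this lower bound to hyper envy-free and super envy-free division.

\section{Toolbox}\label{sec:toolbox}
Since the measures have no atoms, a set can be modified at finitely many points without changing its value. We write $\lambda$ for the Lebesgue measure.

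\begin{Def}
A partition of $X$ has \emph{at most $c$ cuts} if there are points $0=x_0\leq x_1\leq\cdots\leq x_c\leq x_{c+1}=1$ such that each open interval $(x_t,x_{t+1})$ is contained in a single piece.
\end{Def}

The following two theorems are the only deep results that we use.

\begin{Thm}[Alon \cite{Alon}]\label{thm:alon}
Given $r$ non-atomic probability measures on $X$ and an integer $q\geq1$, there is a partition of $X$ with at most $r(q-1)$ cuts into $q$ pieces, each of which has measure $1/q$ for all $r$ measures.
\end{Thm}

\begin{Thm}[Stromquist, Woodall \cite{SW}]\label{thm:sw}
Given $r$ non-atomic probability measures on $X$ and $\alpha\in[0,1]$, some union of at most $r$ intervals has measure $\alpha$ for all of them. If $r\geq2$, one can take a union of at most $r-1$ arcs of the circle obtained by identifying $0$ and $1$.
\end{Thm}

\begin{Cor}\label{cor:peel}
For $r,k\geq2$ we have $E(r,k)\leq(2r-2)(k-1)$.
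\end{Cor}

\begin{proof}
Suppose that $X_1,\ldots,X_{j-1}$ have been removed, and let $R$ be what remains. Apply Theorem~\ref{thm:sw} to the normalized restrictions of the measures to $R$, with $\alpha=p_j/(p_j+\cdots+p_k)$, and let $X_j$ be the part of $R$ lying in the resulting arcs. Each of the $k-1$ steps adds at most $2r-2$ cuts.
\end{proof}

For a measurable set $A$, its \emph{value} is the vector $v(A)=\big(\mu_1(A),\ldots,\mu_n(A)\big)^T$. We set $e=v(X)=(1,\ldots,1)^T$, $V=\Ima G$ and $r=\dim V$. Since $a^TGa=\int(\sum_ia_if_i)^2d\mu$, the kernel of $G$ is the space of linear relations between the measures, as observed in \cite{CA}. Hence the measures span a space of dimension $r$, all values lie in $V$, and the values of intervals span $V$. A matrix is proper if and only if its columns lie in $V$ and add up to zero.

We shall use Theorems~\ref{thm:alon} and~\ref{thm:sw} through the next lemma. Its second operation, which splits a set equally and keeps the simplest part, goes back to the halving step of \cite{SW}.

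\begin{Lem}\label{lem:ops}
Let $Y\subset X$ be measurable.
\begin{enumerate}
\item For $\alpha\in[0,1]$, there is a union $J$ of at most $r$ intervals such that $v(J\cap Y)=\alpha\, v(Y)$.
\item If $J$ is a union of at most $t$ intervals and $q\geq1$ is an integer, there is a union $J'\subset J$ of at most $r+(t-r)/q$ intervals such that $v(J'\cap Y)=v(J\cap Y)/q$.
\end{enumerate}
\end{Lem}

\begin{proof}
It is enough to obtain the equalities for $r$ of the measures which span all the others. For (1), restrict these to $Y$, discard those that vanish, normalize, and apply Theorem~\ref{thm:sw}. For (2), do the same with $J\cap Y$ and apply Theorem~\ref{thm:alon}. The cuts divide $J$ into at most $t+r(q-1)$ intervals, and one of the $q$ pieces receives at most a fraction $1/q$ of them.
\end{proof}

Finally, we record a compactness property. If $F:X\to\RR^d$ is continuous and $A$ is a union of finitely many non-overlapping intervals $[a_t,b_t]$, we put
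$$F[A]=\sum_t\big(F(b_t)-F(a_t)\big).$$
For $F(x)=v([0,x])$ this is $v(A)$.

\begin{Lem}\label{lem:compact}
Let $F^{(s)}$ be continuous functions converging uniformly to $F$.
\begin{enumerate}
\item Every sequence $A^{(s)}$ of unions of at most $Q$ intervals has a subsequence along which $\lambda(A^{(s)}\triangle A)\to0$ and $F^{(s)}[A^{(s)}]\to F[A]$, where $A$ is a union of at most $Q$ intervals.
\item Every sequence of partitions $(X_1^{(s)},\ldots,X_k^{(s)})$ with at most $c$ cuts has a subsequence along which $F^{(s)}[X_j^{(s)}]\to F[X_j]$ for all $j$, where $(X_1,\ldots,X_k)$ is a partition with at most $c$ cuts.
\end{enumerate}
\end{Lem}

\begin{proof}
For (1), describe each set by endpoints $a_1\leq b_1\leq\cdots\leq a_Q\leq b_Q$, allowing repetitions, and take a subsequence along which they converge. For (2), take a subsequence along which the cuts converge and the owner of the $t$-th interval is constant for every $t$.
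\end{proof}

\section{Hyper envy-free division with few cuts}\label{sec:upper}

\subsection{Moving away from an exact division}
The matrix $P+\delta K$ is close to $P$, so one may hope to reach it by slightly moving the cuts of an exact division. This fails in general.

\begin{Ex}
Take two different measures with positive densities of period $1/2$, and $p=(1/2,1/2)$. One cut gives an exact division, and a super envy-free division exists. With at most two cuts, $X_1$ is an arc of the circle. For each of the two measures, an arc has measure greater than $1/2$ if and only if it has length greater than $1/2$. A super envy-free division therefore needs at least three cuts, which is more than Alon's bound.
\end{Ex}

The next lemma provides the missing flexibility. Its point is that the number of intervals in the conclusion does not depend on $L$.

\begin{Lem}\label{lem:flex}
Let $L\geq1$ and $0<\beta<1$. There is a number $\kappa=\kappa(r,L,\beta)>0$ with the following property. If $Y$ is measurable, $X$ is partitioned into intervals $T_1,\ldots,T_L$, and $\theta_1,\ldots,\theta_L\in[-\kappa,\kappa]$, then some union $J$ of at most $2r$ intervals satisfies
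$$v(J\cap Y)=\beta\, v(Y)+\sum_{l=1}^L\theta_l\,v(T_l\cap Y).$$
\end{Lem}

\begin{proof}
Choose an integer $q>Lr$ with $1/(2q)<\beta$. Define $\gamma\in(0,1)$ and $\kappa$ by
$$\gamma+\frac{1-\gamma}{2q}=\beta,\qquad \kappa=\frac{1-\gamma}{2q}.$$
The numbers $\alpha_l=1/2+q\theta_l/(1-\gamma)$ lie in $[0,1]$. By Lemma~\ref{lem:ops}(1), each $T_l$ contains a union of at most $r$ intervals whose intersection with $Y$ has value $\alpha_l\,v(T_l\cap Y)$. Together these form at most $Lr$ intervals. By Lemma~\ref{lem:ops}(2), there is a set $J'$ with
$$v(J'\cap Y)=\frac1q\sum_l\alpha_l\,v(T_l\cap Y)$$
made of at most $r+(Lr-r)/q<r+1$ intervals, hence of at most $r$ intervals.

Now apply Lemma~\ref{lem:ops}(1) to $Y\setminus J'$ with the ratio $\gamma$, and call $J''$ the result. The set $J=J'\cup J''$ is a union of at most $2r$ intervals, and
$$v(J\cap Y)=\gamma\, v(Y)+(1-\gamma)\,v(J'\cap Y)=\sum_l(\beta+\theta_l)\,v(T_l\cap Y).\qedhere$$
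\end{proof}

We are going to remove the pieces one after the other. An early piece could swallow the part of the cake on which the players disagree, and then the later pieces could not be adjusted. To prevent this, we keep in reserve some intervals which witness the rank. Witnesses of this kind are the starting point of Webb's algorithm \cite{Webb}.

\begin{Def}
A \emph{frame} is a family of $r$ disjoint intervals whose values form a basis of $V$.
\end{Def}

\begin{Lem}\label{lem:frame}
Frames exist. For every frame $(I_1,\ldots,I_r)$ and every $\varepsilon>0$, there is a frame $(I'_1,\ldots,I'_r)$ with $I'_l\subset I_l$ and $\mu(I'_l)<\varepsilon$ for all $l$.
\end{Lem}

\begin{proof}
Take finitely many intervals whose values span $V$. Their endpoints divide $X$ into disjoint intervals whose values also span $V$, and we extract a frame from these.

For the second claim, divide each $I_l$ into intervals of $\mu$-measure less than $\varepsilon$. By multilinearity, the nonzero determinant of $v(I_1),\ldots,v(I_r)$ in $V$ is the sum of the determinants obtained by choosing one subinterval in each $I_l$. One of them is nonzero.
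\end{proof}

\subsection{A bound that only depends on the rank}
We write
$$\mathcal{C}(r,n)=2r(n-1)+4r\Big(1+\frac12+\cdots+\frac1{n-1}\Big).$$

\begin{Thm}\label{thm:upper}
Let $n\geq2$, let the entitlements be positive, and let $r$ be the rank of $G$. For every proper matrix $K$ there is $\delta_0>0$ such that, for all $\delta\in[0,\delta_0]$, the matrix $P+\delta K$ is the sharing matrix of a partition with at most $\mathcal{C}(r,n)$ cuts.
\end{Thm}

\begin{proof}
Number the players so that $p_1\leq\cdots\leq p_n$, and let $K_j\in V$ be the $j$-th column of $K$. For $1\leq j\leq n-1$, set
$$s_j=p_j+\cdots+p_n,\qquad q_j=n-j,\qquad \beta_j=q_jp_j/s_j.$$
Since $s_j\geq(q_j+1)p_j$, we have $0<\beta_j<1$. Let $\kappa_j=\kappa(r,2r+1,\beta_j)$ be given by Lemma~\ref{lem:flex}.

We first choose frames $(I^j_1,\ldots,I^j_r)$ for $j=1,\ldots,n$, with $I^{j+1}_l\subset I^j_l$. They will not depend on $\delta$. Let $W_j$ be the union of the intervals of the $j$-th frame. The first frame is arbitrary. Given the $j$-th one, we take the next one so small that the vectors
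$$y^j_l=v(I^j_l\setminus I^{j+1}_l),\qquad l=1,\ldots,r,$$
form a basis of $V$ in which all the coordinates of $\beta_jv(W_{j+1})$ have absolute value less than $\kappa_j$. Lemma~\ref{lem:frame} allows this, because $y^j_l\to v(I^j_l)$ and $v(W_{j+1})\to0$ as $\mu(W_{j+1})\to0$.

We can then fix $\delta_0>0$ such that, for all $\delta\in[0,\delta_0]$ and all $j\leq n-1$,
\begin{equation}\label{eq:theta}
\beta_jv(W_{j+1})+\delta\Big(q_jK_j-\beta_j\sum_{i\geq j}K_i\Big)=\sum_{l=1}^r\theta^j_l\,y^j_l\quad\text{with }|\theta^j_l|\leq\kappa_j.
\end{equation}
Here we use that $K$ is proper, so that the left-hand side lies in $V$.

Fix such a $\delta$. We construct $X_1,\ldots,X_{n-1}$ in this order. The remainder $R_j=X\setminus(X_1\cup\cdots\cup X_{j-1})$ will satisfy
\begin{equation}\label{eq:inv}
W_j\subset R_j,\qquad v(R_j)=(p_j+\cdots+p_n)\,e+\delta\sum_{i\geq j}K_i.
\end{equation}
This holds for $j=1$, since the columns of $K$ add up to zero. Assume that it holds for some $j\leq n-1$, and put $Y=R_j\setminus W_{j+1}$. Then $v(I^j_l\cap Y)=y^j_l$, and \eqref{eq:theta} can be rewritten as
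$$q_j(p_je+\delta K_j)=\beta_jv(Y)+\sum_{l=1}^r\theta^j_l\,v(I^j_l\cap Y).$$
Apply Lemma~\ref{lem:flex} to the partition of $X$ formed by the $r$ intervals $I^j_l$ and the $r+1$ possibly empty gaps around them, with coefficient zero on the gaps. We get a union $J$ of at most $2r$ intervals with $v(J\cap Y)=q_j(p_je+\delta K_j)$.

The set $J\setminus W_{j+1}$ is a union of at most $3r$ intervals, and its intersection with $R_j$ is $J\cap Y$. By Lemma~\ref{lem:ops}(2), it contains a union $J_j$ of at most $r+2r/q_j$ intervals such that
$$v(J_j\cap R_j)=p_je+\delta K_j.$$
We set $X_j=J_j\cap R_j$. This piece avoids $W_{j+1}$, so \eqref{eq:inv} holds for $j+1$.

At the end, $X_n=R_n$ has value $p_ne+\delta K_n$. Every cut of the partition is an endpoint of an interval of some $J_j$. There are at most $\sum_{j=1}^{n-1}2(r+2r/q_j)=\mathcal{C}(r,n)$ such points.
\end{proof}

Barbanel \cite{Bar2} asked how to decide whether prescribed comparisons between the $\mu_i(X_j)$ and the $p_j$ can be satisfied, and \cite{CA} answers with a linear system. The theorem shows that a positive answer always comes with a simple partition.

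\begin{Cor}\label{cor:signs}
Let the entitlements be positive, and prescribe for each $(i,j)$ one of the relations $<$, $=$, $>$ between $\mu_i(X_j)$ and $p_j$. If some measurable partition satisfies these relations, then so does a partition with at most $\mathcal{C}(r,n)$ cuts.
\end{Cor}

\begin{proof}
Let $M$ be the sharing matrix of the given partition. The matrix $K=M-P$ is proper, and $P+\delta K$ satisfies the same relations as $M$ for every $\delta>0$.
\end{proof}

\begin{Rem}
The threshold $\delta_0$ cannot be bounded from below in terms of $G$, $K$ and $p$. Divide $X$ into $2N$ equal intervals, and let $\mu_1$ and $\mu_2$ be uniform on the odd and on the even ones. Then $G$ is the identity, and $0\leq(\mu_1-\mu_2)([0,x])\leq1/N$ for all $x$. For $K=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, a hyper envy-free division with $c$ cuts satisfies $2\delta=(\mu_1-\mu_2)(X_1)\leq c/N$.
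\end{Rem}

\section{A lower bound for exact division}\label{sec:exact}

\begin{Thm}\label{thm:exact}
Let $r,k\geq2$. There are linearly independent probability measures $\nu_1,\ldots,\nu_r$ on $X$, with piecewise constant densities between $1/2$ and $3/2$, and positive rational numbers $p_1,\ldots,p_k$ of sum $1$, such that every partition satisfying
$$\nu_i(X_j)=p_j\qquad(1\leq i\leq r,\ 1\leq j\leq k)$$
has at least $(2r-3)(k-1)+1$ cuts.
\end{Thm}

Throughout the proof we fix
$$d=r-1,\qquad Q=(2d-1)(k-1)+1.$$
One of the measures will be $\lambda$. A function $F:X\to\RR^d$ will describe how the other ones deviate from it, so that a piece $A$ of an exact division satisfies $F[A]=0$.

The difficulty is to prevent two pieces from sharing their cuts. We give the first $k-1$ pieces sizes $p_1\gg p_2\gg\cdots\gg p_{k-1}$, and we build $F$ one scale at a time. At each scale the new piece has to visit $d$ kinds of places. It pays two cuts for each of the first $d-1$ kinds, and one more cut in order to have the right length. The next scale is hidden inside the places of the last kind. It is too fine to help the larger pieces, and it is disjoint from the cuts already counted.

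\subsection{Stages}
Let $F:X\to\RR^d$ be continuous and let $p_1,\ldots,p_j>0$. We say that $(A_1,\ldots,A_j)$ is \emph{admissible for $F$} if each $A_i$ is a union of at most $Q$ disjoint closed intervals of positive length, and
$$\lambda(A_i)=p_i,\qquad F[A_i]=0.$$
These intervals are the \emph{components} of $A_i$. An \emph{end} of the family is a point which is an endpoint of a component of some $A_i$. An end shared by several sets is counted once.

\begin{Def}\label{def:stage}
A \emph{stage of order $j$} consists of rational numbers $p_1,\ldots,p_j$ with $0<p_i<2^{-i}$, a continuous piecewise affine function $F:X\to\RR^d$ with $F(0)=F(1)=0$, and a nonempty finite union $Z$ of disjoint closed intervals of the same positive length, such that:
\begin{enumerate}
\item $F$ has the same slope $z$ on all the intervals of $Z$;
\item some linear form $\psi$ on $\RR^d$ is negative at $z$ and positive at every slope taken by $F$ outside $Z$;
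\item every family $(A_1,\ldots,A_j)$ admissible for $F$ has at least $(2d-1)j$ ends in $(0,1)\setminus Z$.
\end{enumerate}
\end{Def}

A stage of order $0$ is given by $F(x)=\min(x,1-x)\,w$, where $w\neq0$, and $Z=[1/2,1]$. Condition (3) survives small perturbations of $F$, in the following strong form.

\begin{Lem}\label{lem:stable}
For every stage of order $j$ there is $\varepsilon>0$ with the following property. If $\tilde F$ is continuous and $\|\tilde F-F\|_\infty\leq\varepsilon$, then every family $(A_1,\ldots,A_j)$ admissible for $\tilde F$ has a set $S\subset(0,1)\setminus Z$ of $(2d-1)j$ ends such that the points of $S\cup\{0,1\}$ are at mutual distances greater than $\varepsilon$.
\end{Lem}

\begin{proof}
Otherwise there are counterexamples $F^{(s)}$, $(A^{(s)}_1,\ldots,A^{(s)}_j)$ for $\varepsilon=1/s$. By Lemma~\ref{lem:compact}(1), we may assume that each $A_i^{(s)}$ converges to a set $A_i$. After deleting intervals of length zero and merging adjacent ones, the limit family is admissible for $F$. It therefore has $(2d-1)j$ ends in $(0,1)\setminus Z$.

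Surround these ends by open intervals at positive distances from one another and from the closed set $Z\cup\{0,1\}$. Each of these intervals meets both some $A_i$ and its complement in positive length. For large $s$ the same is true with $A_i^{(s)}$, so the interval contains an end of $A_i^{(s)}$. These ends form a suitable set $S$ when $s$ is large, a contradiction.
\end{proof}

We now describe how a stage will be modified. The function $F$ has finitely many slopes, so the linear forms satisfying condition (2) make up a nonempty open cone. Choose linearly independent forms $\psi_1,\ldots,\psi_d$ in this cone, scaled so that $\psi_l(z)=-1$. Let $b_1,\ldots,b_d$ be the dual basis of $\RR^d$, and put
$$u=b_1+\cdots+b_d=-z.$$

A \emph{pattern} is a finite list of vectors $u_1,\ldots,u_T$ whose sum is $-u$. To \emph{substitute} it, we divide $Z$ into intervals of a common length $\ell$, called \emph{periods}. We divide all the periods in the same way into $T$ consecutive segments of positive length. We then define $\tilde F$ to agree with $F$ outside $Z$ and at the endpoints of the periods, and to be affine with increment $\ell u_t$ on the $t$-th segment of each period. This is consistent because the increment of $F$ over a period is $-\ell u$. Two properties are immediate:
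\begin{equation}\label{eq:close}
\|\tilde F-F\|_\infty\leq2\ell\sum_t\|u_t\|,\quad\text{whatever the lengths of the segments;}
\end{equation}
\begin{equation}\label{eq:old}
\text{each }\psi_l\circ\tilde F\text{ has positive slopes outside }Z.
\end{equation}

\subsection{Adding one piece}

\begin{Lem}\label{lem:step}
If there is a stage of order $j$, then there is a stage of order $j+1$.
\end{Lem}

\begin{proof}
Let $\varepsilon$ be given by Lemma~\ref{lem:stable}, and set $L=2d+6Q(d-1)$. We use four kinds of segments:
\begin{center}
\begin{tabular}{l|l}
segment & vector in the pattern\\ \hline
filler & $u$\\
wall & $3Q\,u$\\
key of type $l$, for $1\leq l\leq d-1$ & $u-3L\,b_l$\\
core & $u-3\,b_d$
\end{tabular}
\end{center}
A \emph{window of type $l$} is a block formed by a wall, a key of type $l$ and another wall, in this order. The pattern contains one window of each type and $L$ cores. These $L+d-1$ blocks are separated by fillers, and there is also a filler at each end of the pattern. There are thus $L+d$ fillers, and the sum of all the vectors is
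$$\big((L+d)+(6Q+1)(d-1)+L\big)u-3L(b_1+\cdots+b_d)=(3L-1)u-3Lu=-u,$$
as required.

By \eqref{eq:close}, we can fix $\ell$ so small that $\|\tilde F-F\|_\infty\leq\varepsilon$. Next we choose a rational number $p=p_{j+1}$ with $0<p<\min(\varepsilon,2^{-j-1})$. Each wall, key and core receives the length $p/(4Q)$, and the fillers share the rest of the period equally. We take $p$ small enough for the fillers to be longer than $p$. Windows and cores are then shorter than $p/Q$.

Let $\tilde Z\subset Z$ be the union of the cores. They all have the same length and the same slope. By \eqref{eq:old} and the table, $\psi_d\circ\tilde F$ has a negative slope on the cores and positive slopes everywhere else. So $\tilde F$ and $\tilde Z$ satisfy conditions (1) and (2) of Definition~\ref{def:stage}.

To check condition (3), let $(A_1,\ldots,A_j,A)$ be admissible for $\tilde F$. Lemma~\ref{lem:stable} gives a set $S$ of $(2d-1)j$ ends of $(A_1,\ldots,A_j)$ in $(0,1)\setminus Z$. We find $2d-1$ further ends, all belonging to $A$.

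\smallskip
\emph{The set $A$ does not contain a whole wall.} A component of $A$ has length at most $p$, so it contains no whole filler and meets at most one core. The increment of $\psi_d\circ\tilde F$ over a core is $-2\ell$. The negative contributions to $\psi_d(\tilde F[A])$ therefore add up to at least $-2Q\ell$. A whole wall would contribute $3Q\ell$, which is incompatible with $\tilde F[A]=0$.

\smallskip
\emph{The set $A$ has $2(d-1)$ ends inside windows.} Fix $l\leq d-1$. The function $\psi_l\circ\tilde F$ has positive slopes everywhere except on the keys of type $l$. Since $\lambda(A)>0$ and $\psi_l(\tilde F[A])=0$, some component of $A$ meets such a key. This component contains neither of the two neighbouring walls, so both its endpoints are interior to that window. As $l$ varies, we get $2(d-1)$ distinct ends in $Z\setminus\tilde Z$. They differ from $0$ and $1$, and they are not in $S$.

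\smallskip
\emph{The set $A$ has one more end.} Call \emph{marked} the windows, the cores, and the singletons contained in $S\cup\{0,1\}$. Each marked set has diameter less than $p/Q$. Two different marked sets are at a distance greater than $p$. Indeed, for two singletons this follows from $p<\varepsilon$. In the other cases a whole filler lies between the two sets, because each period begins and ends with a filler and no point of $S\cup\{0,1\}$ is interior to a period.

The longest component of $A$ has a length in $[p/Q,p]$. Its endpoints can lie neither in the same marked set nor in two different ones. Hence one of them is in no marked set. This end lies in $(0,1)\setminus\tilde Z$ and has not been counted before.

\smallskip
Altogether we have $(2d-1)j+2(d-1)+1=(2d-1)(j+1)$ ends in $(0,1)\setminus\tilde Z$.
\end{proof}

\subsection{The smallest piece}
At the last scale no room has to be kept for later pieces, and we gain one more cut.

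\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:step} there is a stage of order $k-2$. Let $\varepsilon$ be given by Lemma~\ref{lem:stable} for this stage. We substitute the pattern
$$u,\quad u-(2d+2)b_1,\quad u,\quad u-(2d+2)b_2,\quad u,\quad\ldots,\quad u-(2d+2)b_d,\quad u,$$
whose sum is $(2d+1)u-(2d+2)u=-u$. We call the segments corresponding to $u-(2d+2)b_l$ keys of type $l$, now for $1\leq l\leq d$. All the segments receive the same length, and $\ell$ is so small that $\|\tilde F-F\|_\infty\leq\varepsilon$. Choose a positive rational $p_{k-1}$ smaller than $2^{-(k-1)}$ and than the length of a segment. Put $p_k=1-p_1-\cdots-p_{k-1}>0$.

Let $(A_1,\ldots,A_{k-1})$ be admissible for $\tilde F$. The first $k-2$ sets have $(2d-1)(k-2)$ ends in $(0,1)\setminus Z$. For each $l\leq d$, the function $\psi_l\circ\tilde F$ has positive slopes outside the keys of type $l$, so some component of $A_{k-1}$ meets such a key. This component is shorter than a segment. It is thus interior to a period and meets no other key. We get $d$ distinct components, hence $2d$ ends in the interior of $Z$. So the family has at least
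$$(2d-1)(k-2)+2d=Q$$
ends in $(0,1)$.

Write $\tilde F=(\tilde F_1,\ldots,\tilde F_d)$ and choose $\eta>0$ with $\eta|\tilde F_i'|\leq1/2$ for all $i$. For $i\leq d$, let $\nu_i$ have density $1+\eta\tilde F'_i$, and let $\nu_r=\lambda$. These are probability measures because $\tilde F(0)=\tilde F(1)$. They are linearly independent because the $d+1$ slopes occurring in the last pattern are affinely independent.

Suppose that a partition with at most $Q-1$ cuts satisfies $\nu_i(X_j)=p_j$ for all $i,j$. Then $\lambda(X_j)=p_j$ and $\tilde F[X_j]=0$. After a modification at finitely many points, the family $(X_1,\ldots,X_{k-1})$ is admissible for $\tilde F$. It has at least $Q$ ends in $(0,1)$, and each of them is a cut. This is a contradiction, and $Q=(2r-3)(k-1)+1$.
\end{proof}

\begin{Rem}\label{rem:approx}
For these measures and ratios there is $\varepsilon_0>0$ such that the same bound holds for every partition with $|\nu_i(X_j)-p_j|\leq\varepsilon_0$ for all $i,j$. Otherwise Lemma~\ref{lem:compact}(2) would give an exact division with fewer cuts.
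\end{Rem}

This remark yields the statement for necklaces made of beads.

\begin{Cor}
For $r,k\geq2$, there are an open necklace with $N$ beads of each of $r$ colours, and positive integers $N_1,\ldots,N_k$ of sum $N$, such that giving the $j$-th thief exactly $N_j$ beads of each colour, for all $j$, takes at least $(2r-3)(k-1)+1$ cuts.
\end{Cor}

\begin{proof}
Take the measures and ratios of Theorem~\ref{thm:exact}, and an integer $N>2Q/\varepsilon_0$ such that all the $N_j=Np_j$ are integers. Put a bead of colour $i$ at each point $x$ where $N\nu_i([0,x])\in\{\frac12,\frac32,\ldots,N-\frac12\}$. String the beads in the order of their positions, breaking ties arbitrarily.

To a cut of the necklace, associate the position $x$ of the bead just before it. The number of beads of colour $i$ before the cut differs from $N\nu_i([0,x])$ by at most $1$. A valid splitting with at most $Q-1$ cuts thus gives a partition of $X$ with at most $Q-1$ cuts and $|\nu_i(X_j)-p_j|\leq2Q/N$. This contradicts Remark~\ref{rem:approx}.
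\end{proof}

\begin{Ex}
With ten colours and ten thieves, equal shares never need more than $90$ cuts. For unequal shares, the worst case lies between $154$ and $162$ cuts when the beads are divisible, and it is at least $154$ when they are not.
\end{Ex}

\section{Lower bounds for Barbanel's theorem}\label{sec:lower}

\subsection{Small margins}
Let $2\leq r\leq n$. Take the measures and ratios of Theorem~\ref{thm:exact} with $k=n$, and repeat some of the measures so as to have $n$ players. The Gram matrix has rank $r$. By Remark~\ref{rem:approx}, for every proper $K$ and all sufficiently small $\delta$, a partition with sharing matrix $P+\delta K$ has at least $(2r-3)(n-1)+1$ cuts. The bound of Theorem~\ref{thm:upper} is therefore optimal up to an additive term $O(n+r\log n)$.

\subsection{Arbitrary margins}
A hyper envy-free division may use any positive margin, and a super envy-free division only has to satisfy inequalities. This freedom does not change the leading term. The reason is that nearly dependent measures can force the division to be nearly exact.

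\begin{Lem}\label{lem:transfer}
Let $2\leq r\leq n$. Suppose that $\nu_1,\ldots,\nu_r$ are probability measures with piecewise constant densities, and that their exact divisions in the ratios $p_1,\ldots,p_n$ all have at least $c$ cuts. Let $\mathcal{K}$ be a closed set of $n\times n$ matrices, and let $\Lambda\subset e^\perp$ be a subspace of dimension $n-r$. Assume that no nonzero $K\in\mathcal{K}$ satisfies $a^TK=0$ for all $a\in\Lambda$.

Then there are $n$ linearly independent probability measures with piecewise constant densities for which every partition with sharing matrix in $P+\mathcal{K}$ has at least $c$ cuts.
\end{Lem}

\begin{proof}
Choose a basis $e,w_1,\ldots,w_{r-1}$ of $\Lambda^\perp$, and let $\bar\nu$ be the average of the $\nu_l$. Define $n$ measures by
$$\big(\mu^0_1(A),\ldots,\mu^0_n(A)\big)^T=\bar\nu(A)\,e+\eta\sum_{l=1}^{r-1}\big(\nu_l(A)-\nu_r(A)\big)w_l.$$
For small $\eta>0$, each $\mu_i^0$ is a convex combination of the $\nu_l$.

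Consider a partition whose sharing matrix $M$ for these measures lies in $P+\mathcal{K}$. The columns of $M$ and of $P$ lie in $\Lambda^\perp$, so $M=P$ by assumption. In our basis this reads $\bar\nu(X_j)=p_j$ and $\nu_l(X_j)=\nu_r(X_j)$ for all $l,j$. The partition is thus exact for the $\nu_l$, and it has at least $c$ cuts.

Let $\lambda_i$ be the uniform probability measure on $U_i=[(i-1)/n,i/n]$, and put $\mu_i^\tau=(1-\tau)\mu_i^0+\tau\lambda_i$. The determinant of $\big(\mu_i^\tau(U_j)\big)$ is a polynomial in $\tau$ which equals $1$ at $\tau=1$. Hence the $\mu^\tau_i$ are linearly independent for all small $\tau>0$. Suppose that, for arbitrarily small $\tau>0$, they admit a partition with at most $c-1$ cuts and sharing matrix in $P+\mathcal{K}$. Since $\mathcal{K}$ is closed, Lemma~\ref{lem:compact}(2) gives such a partition for $\tau=0$, which we have just excluded.
\end{proof}

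\begin{Thm}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $n\geq3$, and let $K$ be an $n\times n$ matrix whose rows have sum zero and are not all equal. There are positive entitlements and linearly independent measures for which every hyper envy-free division for $K$, whatever its margin, has at least $(2n-5)(n-1)+1$ cuts.
\item Let $n\geq4$. There are positive entitlements and linearly independent measures for which every super envy-free division has at least $(2n-7)(n-1)+1$ cuts.
\end{enumerate}
In both cases the densities can be taken piecewise constant.
\end{Thm}

\begin{proof}
We apply Lemma~\ref{lem:transfer} to the measures and ratios of Theorem~\ref{thm:exact}, with $k=n$.

(1) Take $r=n-1$ and $\mathcal{K}=\{\delta K:\delta\geq0\}$. Two rows of $K$ differ, so there is $a\in e^\perp$ with $a^TK\neq0$. The line $\Lambda=\RR a$ satisfies the assumption of the lemma.

(2) Take $r=n-2$. Let $\mathcal{K}$ be the set of matrices $(k_{ij})$ with zero row sums and with $k_{ij}\leq0$ for $i\neq j$. The sharing matrix of a super envy-free division lies in $P+\mathcal{K}$. Let $\omega_1,\ldots,\omega_n$ be the vertices of a regular polygon inscribed in the unit circle of $\RR^2$, and set
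$$\Lambda=\big\{\big(\langle x,\omega_1\rangle,\ldots,\langle x,\omega_n\rangle\big)^T: x\in\RR^2\big\}.$$
This is a plane contained in $e^\perp$.

Let $K\in\mathcal{K}$ satisfy $a^TK=0$ for all $a\in\Lambda$, and fix $i\neq j$. The choice $x=\omega_i-\omega_j$ gives $a\in\Lambda$ with $a_i>0>a_j$. With $B=\{t:a_t>0\}$, we have
$$0=\sum_{l\in B}(a^TK)_l=\sum_{t\in B}\sum_{l\notin B}a_t(-k_{tl})+\sum_{t\notin B}\sum_{l\in B}a_tk_{tl},$$
where we used that the rows of $K$ have sum zero. Every term on the right is nonnegative, so they all vanish. The term $a_i(-k_{ij})$ gives $k_{ij}=0$. All the off-diagonal entries are thus zero, hence $K=0$, and the lemma applies.
\end{proof}

\begin{Cor}
For $n\geq4$, let $S(n)$ be the least number of cuts that suffices for a super envy-free division, for all $n$ linearly independent non-atomic probability measures and all positive entitlements. Then
$$(2n-7)(n-1)+1\ \leq\ S(n)\ \leq\ 2n(n-1)+4n(1+\ln n).$$
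In particular $S(n)=(2+o(1))\,n^2$.
\end{Cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(2). For independent measures the matrix $K=I-P$ is proper, and $P+\delta K$ is super envy-free for $\delta>0$. The upper bound follows from Theorem~\ref{thm:upper} with $r=n$.
\end{proof}

\begin{Rem}\label{rem:equal}
Measures carried by $r$ disjoint closed intervals need $r(n-1)$ cuts for an exact division into $n$ pieces, for any positive ratios. Using them in the proof of Theorem~\ref{thm:lower}(2), we see that for $n\geq4$ and \emph{every} choice of positive entitlements, some independent measures need $(n-2)(n-1)$ cuts for a super envy-free division. The worst case is therefore of order $n^2$ for all entitlements, including equal ones.
\end{Rem}

\section*{Conclusion}
With arbitrary ratios, the pieces of an exact division can be forced to use almost disjoint sets of cuts, and removing them one at a time is optimal up to $k-2$ cuts. The same cost, about $2r$ cuts per piece where $r$ is the rank of the Gram matrix, is enough for all the comparisons covered by Barbanel's theorem.

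Two points remain open. The first is the exact value of $E(r,k)$ when $r,k\geq3$. The second concerns equal entitlements. Alon's theorem then halves the cost of an exact division, but we do not know whether this saving extends to strict inequalities, see Remark~\ref{rem:equal}:

\emph{For linearly independent measures and equal entitlements, is there always a super envy-free division with $(1+o(1))\,n^2$ cuts?}

\end{document}
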